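\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Bypass the Trees: Fast Neural Network Training\\ via a Static List of Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A direct step of gradient descent on a two-layer network with $m$ neurons and $n$ data points in $\R^d$ costs $\Theta(nmd)$. For the shifted ReLU, [Alman, Liang, Song, Zhang and Zhuo, NeurIPS 2023] lower this to $\wt O(m^{4/5}n^2d)$ in expectation, after $O(nmd)$ preprocessing. Their proof maintains dynamic search trees. It relies on earlier work to show that activations stay sparse and that the loss tends to zero.

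In this work, we give a short, self-contained proof of their theorem. The data structure is a single list that is never updated, and its running time follows from a union bound at initialization. We also prove convergence at polynomial width, using only Hoeffding's inequality and elementary Gaussian estimates. A variant of the list brings the expected cost per iteration down to $O(m^{4/5}nd)$.
\end{abstract}

\section{Introduction}

The networks for which gradient descent is known to succeed are very wide, and width makes every step expensive. Evaluating $m$ neurons on $n$ points in $\R^d$ takes $\Theta(nmd)$ operations. When the activation has a high threshold, almost all of these evaluations return zero.

Song, Yang and Zhang~\cite{syz21} used half-space reporting to locate the nonzero ones, at a preprocessing cost exponential in $d$. Alman, Liang, Song, Zhang and Zhuo~\cite{alszz23} reduced the preprocessing to $O(nmd)$ with their correlation trees. Their proof has three components: the trees, a bound from~\cite{syz21} on the number of firing neurons throughout training, and the convergence theory of~\cite{syz21}. The last keeps the weights near their initial values, which the second requires, and it gives zero training loss. We ask:
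\begin{center}
{\it How much of this machinery does sublinear-time training need?}
\end{center}

\subsection{Our Result: A Simpler Proof}

The running time needs none of the three components, and convergence has a short direct proof. The theorem below is Theorem 1.1 of~\cite{alszz23} with its hypotheses written out. Section~\ref{sec:preli} defines the network, its random initialization and $\delta$-separation.

\begin{theorem}[Main result]\label{thm:main}
Consider $n$ data points in the unit ball of $\R^d$ and the network $2\mathrm{NN}(m,b)$ with $b=\sqrt{0.4\log m}$. A deterministic data structure with $O(mnd)$ preprocessing time and $O(md+nd)$ space computes the iterates of gradient descent exactly, with the following guarantees.
\begin{itemize}
\item {\bf Running time.} For every step size $\eta$, the expected time per iteration is $O(m^{4/5}n^2d)$.
\item {\bf Convergence.} Let $\rho\in(0,1)$ and $B:=\max_i|y_i|+\sqrt{2\log(4n/\rho)}$. Suppose that the data are $\delta$-separated, that $0<\eta\le m^{1/5}/n$, and that
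\begin{align}\label{eq:width}
m^{1/5}\ge C\,n^8\delta^{-4}B^2\log^2 m
\end{align}
for a suitable absolute constant $C$. With probability at least $1-\rho$, for all $t\ge0$,
\begin{align*}
L(W(t))\le\Big(1-\frac{\eta\delta}{160\,n\,b\,m^{1/5}}\Big)^{2t}L(W(0)).
\end{align*}
\end{itemize}
\end{theorem}

\begin{remark}
The statement in~\cite{alszz23} inherits its setting from~\cite{syz21}: separated unit vectors, width polynomial in $n$, $1/\delta$ and $\log(n/\rho)$, and step size of order $\lambda/n^2$, where $\lambda\le1$ is the least kernel eigenvalue. Theorem~\ref{thm:main} covers this setting, since \eqref{eq:width} holds for all $m$ above a threshold $\wt O(n^{40}\delta^{-20}B^{10})$. It also removes the term $mn$ from the space bound, and its running time holds whether or not training converges.
\end{remark}

The proof has three parts.

\paragraph{Running time}
A neuron that fires on no data point has zero gradient, so it never moves and never fires. We list the other neurons once and run ordinary gradient descent on them. Their expected number is at most $nm^{4/5}$, and each costs $O(nd)$ per step.

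\paragraph{The least eigenvalue}
When a weight vector crosses the threshold of exactly one data point, its gradient jumps by the contribution of that point. The gradient cannot be small on both sides of the jump. This bounds $\lambda$ from below.

\paragraph{Convergence}
Secant slopes turn a gradient step into an exact identity $e(t+1)=(I_n-\eta K)e(t)$ for the error. Each entry of $K$ is squeezed between two counts that are fixed at initialization. This one squeeze replaces the usual separate treatment of the empirical kernel, its perturbation, the flipped neurons and the second-order term of the loss.

\subsection{Our Result: A Faster Algorithm}

Listing weight-data pairs instead of neurons saves a factor of $n$. This is a by-product, and the proof of Theorem~\ref{thm:main} does not use it.

\begin{theorem}[Informal version of Theorem~\ref{thm:pairs}]\label{thm:pairs_informal}
For separated data and polynomial width, gradient descent can be run exactly with $O(mnd)$ preprocessing time and $O(m^{4/5}nd)$ expected time per iteration.
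\end{theorem}

There is no conflict with the conditional lower bound of~\cite{alszz23}. That bound concerns arbitrary weight updates, while we follow gradient descent.

\subsection{Related Work}

\paragraph{Acceleration via sparse activation.}
Besides~\cite{syz21,alszz23}, search structures for firing neurons have been used in second-order training~\cite{dhswz22} and adversarial training~\cite{gqsw24}. That an inactive ReLU stays inactive is the familiar ``dying ReLU'' phenomenon; see, e.g.,~\cite{lssk20}. Both~\cite{syz21} and~\cite{alszz23} count the updates to their structures by noting that the number of firing neurons never exceeds its initial value. Our observation is that the inclusion behind this inequality makes the search itself unnecessary. The list in Theorem~\ref{thm:pairs_informal} is an analogue of Verlet's neighbor list in molecular dynamics~\cite{v67}.

\paragraph{Convergence of wide networks.}
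We work in the neural tangent kernel regime~\cite{jgh18}. The induction that alternates between small error and small movement is due to Du, Zhai, P\'oczos and Singh~\cite{dzps19}. It was adapted to the shifted ReLU in~\cite{syz21}. A finer analysis in~\cite{yjzlw23} allows trainable biases and needs less width than ours. Exact error recursions through an averaged or intermediate Jacobian appear, for smooth models, in~\cite{os19,lxs19}. We apply that device to each ReLU separately.

\paragraph{Kernel eigenvalues under separation.}
Oymak and Soltanolkotabi~\cite{os20} proved $\lambda=\Omega(\delta/n^2)$ for $b=0$, and~\cite{syz21} extended their argument to positive thresholds. Our use of one disjoint region per data point comes from the ``gradient regions'' of Zou and Gu~\cite{zg19}. We handle the threshold by translating each region toward the origin. For $b=0$ the sharper order $\delta/\sqrt{\log n}$ is known; see the discussion in~\cite[Remark 4.7]{brs26}.

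\paragraph{Roadmap}
Section~\ref{sec:preli} fixes the model. Section~\ref{sec:list} gives the data structure, and Section~\ref{sec:time} bounds its running time. Section~\ref{sec:conv} proves convergence and completes Theorem~\ref{thm:main}. Section~\ref{sec:pairs} gives the faster algorithm, and Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app:prob} states the two textbook tail bounds that we use.

\section{Preliminaries}\label{sec:preli}

\paragraph{Basic Notation.}
Let $[n]=\{1,\dots,n\}$, and let $\one[\cdot]$ be the indicator of a condition. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural, $\wt O$ hides logarithmic factors, and arithmetic operations have unit cost. Throughout, $m\ge13$ and $b=\sqrt{0.4\log m}$, so that
\begin{align*}
b\ge1\qquad\text{and}\qquad e^{-b^2/2}=m^{-1/5}.
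\end{align*}

\paragraph{Problem Formulation.}
The data are $x_1,\dots,x_n\in\R^d$ with $\|x_i\|\le1$, and the labels are $y_1,\dots,y_n\in\R$. The model is that of~\cite{syz21,alszz23}.

\begin{definition}[The network $2\mathrm{NN}(m,b)$]
Let $\sigma_b(z):=\max\{z-b,0\}$. For $W=(w_1,\dots,w_m)\in\R^{d\times m}$ and $a\in\{-1,1\}^m$, put
\begin{align*}
f(W,x,a):=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma_b(\langle w_r,x\rangle),\qquad
L(W):=\frac12\sum_{i=1}^n(f(W,x_i,a)-y_i)^2.
\end{align*}
\end{definition}

The initial weights $w_r(0)\sim\N(0,I_d)$ and the uniform signs $a_r$ are all independent. Only $W$ is trained. Writing $z_{i,r}(t):=\langle w_r(t),x_i\rangle$, an iteration of gradient descent computes
\begin{align}
e_i(t)&=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma_b(z_{i,r}(t))-y_i, &&i\in[n],\label{eq:forward}\\
w_r(t+1)&=w_r(t)-\frac{\eta a_r}{\sqrt m}\sum_{j=1}^n e_j(t)\,\one[z_{j,r}(t)\ge b]\,x_j, &&r\in[m].\label{eq:backward}
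\end{align}
Thus $L(W(t))=\frac12\|e(t)\|^2$. Neuron $r$ \emph{fires} on $x_i$ at time $t$ if $z_{i,r}(t)\ge b$.

\paragraph{Separation and the kernel.}
The next two notions enter only through the convergence analysis.

\begin{definition}[Separation]
For $0<\delta\le\sqrt2$, the data are \emph{$\delta$-separated} if they are unit vectors and $\|x_i\pm x_j\|\ge\delta$ for all $i\ne j$ and both signs.
\end{definition}

\begin{definition}[Shifted kernel]
For $c\in\R$ and $w\sim\N(0,I_d)$, let
\begin{align*}
p_{ij}(c):=\Pr[\langle w,x_i\rangle\ge c,\ \langle w,x_j\rangle\ge c],\qquad
H_{ij}:=\langle x_i,x_j\rangle\,p_{ij}(b),\qquad \lambda:=\lambda_{\min}(H).
\end{align*}
\end{definition}

For every $v\in\R^n$, expanding the square gives
\begin{align}\label{eq:quadratic}
v^\top Hv=\E\|F_v(w)\|^2,\qquad\text{where}\quad F_v(w):=\sum_{i=1}^n v_i\,\one[\langle w,x_i\rangle\ge b]\,x_i.
\end{align}
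So $H$ is positive semidefinite. Lemma~\ref{lem:tail} gives $H_{ii}\le e^{-b^2/2}$, and therefore
\begin{align}\label{eq:upper}
\lambda\le e^{-b^2/2}\le 1/b\le1,\qquad \|H\|\le\tr H\le nm^{-1/5}.
\end{align}

\section{Live List Data Structure}\label{sec:list}

In this section, we describe the data structure. Besides the input, it stores only the \emph{live list}
\begin{align*}
A:=\{r\in[m]: z_{i,r}(0)\ge b\text{ for some }i\in[n]\}.
\end{align*}

\begin{theorem}[Live list data structure]\label{thm:list}
Algorithm~\ref{alg:list} uses $O(md+nd)$ space and supports two procedures:
\begin{itemize}
\item \textsc{Init} computes $A$ in $O(mnd)$ time.
\item \textsc{Step} replaces $W(t)$ by $W(t+1)$ in $O(n+|A|\,nd)$ time.
\end{itemize}
\end{theorem}

\begin{algorithm}[!ht]
\caption{Live list data structure}\label{alg:list}
\begin{algorithmic}[1]
\Procedure{Init}{$\{(x_i,y_i)\}_{i\in[n]},\{(w_r,a_r)\}_{r\in[m]}$}
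\State $A\gets\{r\in[m]:\max_{i}\langle w_r,x_i\rangle\ge b\}$ \Comment{Never modified}
\EndProcedure
\Procedure{Step}{$\eta$}
\State $e_i\gets m^{-1/2}\sum_{r\in A}a_r\sigma_b(\langle w_r,x_i\rangle)-y_i$ for each $i\in[n]$
\State $w_r\gets w_r-\eta\,m^{-1/2}a_r\sum_{j=1}^n e_j\one[\langle w_r,x_j\rangle\ge b]\,x_j$ for each $r\in A$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}
Let $r\notin A$. If $w_r(t)=w_r(0)$, then every indicator in \eqref{eq:backward} vanishes, so $w_r(t+1)=w_r(0)$. By induction, neuron $r$ never moves, and it always contributes zero to \eqref{eq:forward}. Hence \textsc{Step} computes \eqref{eq:forward} and \eqref{eq:backward} exactly.

\textsc{Init} evaluates $mn$ inner products. \textsc{Step} spends $O(n)$ time on the labels and $O(d)$ time on each pair in $[n]\times A$. Beyond the input, we store $A$, $e$ and one vector in $\R^d$.
\end{proof}

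\begin{remark}
The trees of~\cite{alszz23} also report the set $Q$ of firing pairs under arbitrary weight updates (their problem DDFN). Training does not need this, but lists suffice here too. Store for each neuron the points on which it fires, chain the nonempty lists in a doubly linked list, and keep their total length $|Q|$. An update rebuilds one list in $O(nd)$ time. A query reads $|Q|$ in constant time and can output $Q$ in $O(1+|Q|)$ time.
\end{remark}

\section{Running Time of Our Algorithm}\label{sec:time}

Training calls \textsc{Init} once and then calls \textsc{Step} repeatedly, so it remains to bound $|A|$.

\begin{theorem}[Running time part of Theorem~\ref{thm:main}]\label{thm:time}
The expected time per iteration is $O(m^{4/5}n^2d)$. The same bound holds for the expectation of the maximum time over all iterations.
\end{theorem}

\begin{proof}
Each $z_{i,r}(0)$ is a centered Gaussian of variance at most $1$. By a union bound and Lemma~\ref{lem:tail},
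\begin{align*}
\E|A|\le\sum_{r=1}^m\sum_{i=1}^n\Pr[z_{i,r}(0)\ge b]\le mn\,e^{-b^2/2}=nm^{4/5}.
\end{align*}
By Theorem~\ref{thm:list}, every iteration takes $O(n+|A|\,nd)$ time, with the same set $A$.
\end{proof}

\section{Convergence of Our Algorithm}\label{sec:conv}

This section shows that the loss tends to zero. We bound $\lambda$ from below, and then prove convergence at a rate governed by $\lambda$. The data are $\delta$-separated throughout.

\subsection{The Least Eigenvalue}

\begin{lemma}[Least eigenvalue]\label{lem:eigen}
We have $\lambda\ge \delta e^{-b^2/2}/(80\,nb)$.
\end{lemma}

\begin{proof}
Let $\epsilon:=\delta/(5nb)$, so that $\epsilon\le b\epsilon\le0.3$. Define
\begin{align*}
E_i:=\{w\in\R^d:\ 0\le\langle w,x_i\rangle-b<\epsilon,\ \text{ and }\ |\langle w,x_j\rangle-b|>2\epsilon\text{ for all }j\ne i\}.
\end{align*}

We first bound $\Pr[w\in E_i]$ for $w\sim\N(0,I_d)$. On $[b,b+\epsilon]$ the standard Gaussian density is at least $e^{-b^2/2-0.35}/\sqrt{2\pi}\ge e^{-b^2/2}/4$. Given $\langle w,x_i\rangle$, the variable $\langle w,x_j\rangle$ with $j\neq i$ is Gaussian with variance
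\begin{align*}
1-\langle x_i,x_j\rangle^2\ge1-|\langle x_i,x_j\rangle|\ge\delta^2/2,
\end{align*}
so its density is at most $1/(\sqrt\pi\delta)$. The conditional probability that some $j\ne i$ violates its constraint is thus at most $4n\epsilon/(\sqrt\pi\delta)<1/2$. Hence $\Pr[w\in E_i]\ge\epsilon e^{-b^2/2}/8$.

Now translate $w\in E_i$ to $w-\epsilon x_i$. This moves $\langle w,x_i\rangle-b$ into $[-\epsilon,0)$. For $j\ne i$, the quantity $\langle w,x_j\rangle-b$ keeps its sign and stays larger than $\epsilon$ in absolute value. It follows that the $2n$ sets $E_i$ and $E_i-\epsilon x_i$ are pairwise disjoint, and that
\begin{align*}
F_v(w)-F_v(w-\epsilon x_i)=v_ix_i\qquad\text{for all }w\in E_i,\ v\in\R^n.
\end{align*}
Moreover $\|w-\epsilon x_i\|^2\le\|w\|^2-2\epsilon b+\epsilon^2\le\|w\|^2$, so the translation does not decrease the density $\gamma$ of $\N(0,I_d)$. By \eqref{eq:quadratic} and the inequality $\|u\|^2+\|u'\|^2\ge\frac12\|u-u'\|^2$,
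\begin{align*}
v^\top Hv&\ge\sum_{i=1}^n\int_{E_i}\big(\|F_v(w)\|^2+\|F_v(w-\epsilon x_i)\|^2\big)\gamma(w)\,\mathrm dw\\
&\ge\frac12\sum_{i=1}^n v_i^2\Pr[w\in E_i]\ \ge\ \frac{\epsilon e^{-b^2/2}}{16}\|v\|^2.\qedhere
\end{align*}
\end{proof}

\subsection{Linear Convergence}

\begin{theorem}[Convergence in terms of $\lambda$]\label{thm:conv}
Let $\rho$ and $B$ be as in Theorem~\ref{thm:main}. Suppose that $m\ge64n^4B^2/\lambda^4$ and $0<\eta\le m^{1/5}/n$. With probability at least $1-\rho$, for all $t\ge0$ and $r\in[m]$,
\begin{align*}
\|e(t)\|\le(1-\eta\lambda/2)^t\|e(0)\|\qquad\text{and}\qquad\|w_r(t)-w_r(0)\|\le R:=\frac{\lambda}{4n}.
\end{align*}
\end{theorem}

\begin{proof}
All of the probability is in the initialization. The rest is deterministic.

\medskip\noindent{\bf Initialization.}
Let $\wh p_{ij}(c)$ be the fraction of $r\in[m]$ with $z_{i,r}(0)\ge c$ and $z_{j,r}(0)\ge c$. We claim that with probability at least $1-\rho$, for all $i,j\in[n]$,
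\begin{align}\label{eq:good}
|e_i(0)|\le B,\qquad \wh p_{ij}(b+R)\ge p_{ij}(b)-2R,\qquad \wh p_{ij}(b-R)\le p_{ij}(b)+2R.
\end{align}
Let $g\sim\N(0,1)$. Averaging over the signs and using $|\sigma_b(g)|\le|g|$, we have for all $s\in\R$
\begin{align*}
\E e^{sf(W(0),x_i,a)}=\big(\E\cosh(s\sigma_b(g)/\sqrt m)\big)^m\le\big(\E\cosh(sg/\sqrt m)\big)^m=e^{s^2/2}.
\end{align*}
By Lemma~\ref{lem:tail}, the first condition fails for some $i$ with probability at most $2n\cdot\rho/(4n)=\rho/2$.

A standard Gaussian lies in a given interval of length $R$ with probability at most $R/2$, so $|p_{ij}(b\pm R)-p_{ij}(b)|\le R$. By Lemma~\ref{lem:hoeffding}, each of the other $2n^2$ conditions fails with probability at most $e^{-2mR^2}$. As $\lambda\le1$, we have $2mR^2\ge8n^2B^2/\lambda^2\ge B^2\ge2\log(4n/\rho)$. These probabilities therefore sum to at most $\rho^2/8$, which proves the claim. Assume \eqref{eq:good} from now on.

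\medskip\noindent{\bf One step.}
Fix $t$. Let $\theta_{i,r}$ be the secant slope
\begin{align*}
\theta_{i,r}:=\int_0^1\one\big[(1-s)z_{i,r}(t)+s\,z_{i,r}(t+1)\ge b\big]\,\mathrm ds,
\end{align*}
so that $\sigma_b(z_{i,r}(t+1))-\sigma_b(z_{i,r}(t))=\theta_{i,r}\langle w_r(t+1)-w_r(t),x_i\rangle$. Substituting \eqref{eq:backward} and using \eqref{eq:forward} and $a_r^2=1$, we get the exact identity
\begin{align}\label{eq:exact}
e(t+1)=(I_n-\eta K)e(t),\qquad K_{ij}:=\langle x_i,x_j\rangle\cdot\frac1m\sum_{r=1}^m\theta_{i,r}\one[z_{j,r}(t)\ge b].
\end{align}

\medskip\noindent{\bf Induction.}
By \eqref{eq:upper}, $\eta\|H\|\le1$, so $\eta\lambda\le1$ and $\|I_n-\eta H\|=1-\eta\lambda$. Suppose that the bound on the error holds at times $0,\dots,t$; it is trivial at time $0$. By \eqref{eq:backward} and Cauchy--Schwarz, step $k$ moves each weight by at most $\eta\sqrt{n/m}\,\|e(k)\|$. So for all $t'\le t+1$,
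\begin{align*}
\|w_r(t')-w_r(0)\|\le\eta\sqrt{\frac nm}\sum_{k\ge0}(1-\eta\lambda/2)^k\sqrt nB=\frac{2nB}{\lambda\sqrt m}\le R.
\end{align*}
Thus the whole segment from $z_{i,r}(t)$ to $z_{i,r}(t+1)$ lies within $R$ of $z_{i,r}(0)$. Both $\theta_{i,r}$ and $\one[z_{i,r}(t)\ge b]$ then lie between $\one[z_{i,r}(0)\ge b+R]$ and $\one[z_{i,r}(0)\ge b-R]$. Multiplying these bounds for $i$ and $j$ and averaging over $r$ gives
\begin{align*}
\wh p_{ij}(b+R)\le\frac1m\sum_{r=1}^m\theta_{i,r}\one[z_{j,r}(t)\ge b]\le\wh p_{ij}(b-R).
\end{align*}
By \eqref{eq:good}, $|K_{ij}-H_{ij}|\le2R$ for all $i,j$. Hence
\begin{align*}
\|I_n-\eta K\|\le\|I_n-\eta H\|+\eta\|K-H\|_F\le1-\eta\lambda+2\eta nR=1-\eta\lambda/2.
\end{align*}
Now \eqref{eq:exact} gives the bound on the error at time $t+1$. The bound on the weights was proved along the way.
\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
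Theorems~\ref{thm:list} and~\ref{thm:time} give exactness and the bounds on time and space. Take $C=5\cdot10^8$. By Lemma~\ref{lem:eigen}, $\lambda\ge\delta/(80\,nb\,m^{1/5})$. Since $b^4=0.16\log^2m$, condition \eqref{eq:width} gives
\begin{align*}
64n^4B^2/\lambda^4\le64\cdot80^4\cdot0.16\cdot n^8\delta^{-4}B^2\,m^{4/5}\log^2m\le m.
\end{align*}
So Theorem~\ref{thm:conv} applies. Square its first inequality and insert the lower bound on $\lambda$.
\end{proof}

\section{Faster Training with a List of Pairs}\label{sec:pairs}

The live list tests each live neuron against all $n$ points. Since the weights barely move, it is enough to test the points on which the neuron fired, or nearly fired, at initialization.

\begin{theorem}[Formal version of Theorem~\ref{thm:pairs_informal}]\label{thm:pairs}
Assume the hypotheses of the convergence part of Theorem~\ref{thm:main}, with $\rho\le m^{-1/5}$. There is a deterministic data structure with $O(mnd)$ preprocessing time and $O(mn+md+nd)$ space that always computes the iterates exactly, in expected time $O(m^{4/5}nd)$ per iteration.
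\end{theorem}

\begin{proof}
Store $W(0)$ and the list $P:=\{(i,r):z_{i,r}(0)\ge b-1/b\}$, grouped by $r$. By Lemma~\ref{lem:tail},
\begin{align*}
\E|P|\le mn\,e^{-(b-1/b)^2/2}\le mn\,e^{1-b^2/2}\le3nm^{4/5}.
\end{align*}
Call time $t$ \emph{safe} if $\|w_r(t)-w_r(0)\|\le1/b$ for all $r$. At a safe time, every pair outside $P$ has $z_{i,r}(t)<b$. We may then restrict the sums in \eqref{eq:forward} and \eqref{eq:backward} to $P$, and evaluate them in $O(n+|P|d)$ time. Only neurons that occur in $P$ move, so the same time suffices to test whether $t+1$ is safe. At the first unsafe time, switch permanently to the direct $O(mnd)$ computation.

By \eqref{eq:upper}, $R\le\lambda\le1/b$. So Theorem~\ref{thm:conv} shows that the switch occurs with probability at most $\rho$. The expected time per iteration is $O(n+d\,\E|P|+\rho\,mnd)=O(m^{4/5}nd)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

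The guarantee of~\cite{alszz23} is achieved by ordinary gradient descent on the neurons that fire at initialization. Its cost can be bounded without any analysis of convergence, and its convergence follows from one eigenvalue estimate and one induction. We leave three questions open.
\begin{itemize}
\item Can the time $O(m^{4/5}nd)$ be achieved with $O(mnd)$ preprocessing for all step sizes, and without separation?
\item We have not optimized the width in \eqref{eq:width}. What is the least width that guarantees convergence at this threshold?
\item In a deeper network, a silent neuron can revive because its inputs change. Does a static list with a margin, as in Section~\ref{sec:pairs}, still suffice?
\end{itemize}

\appendix
\section*{Appendix}

\section{Probabilities}\label{app:prob}

The proofs use the following two standard bounds and no other cited result.

\begin{lemma}[Sub-Gaussian tail]\label{lem:tail}
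If $\E e^{sZ}\le e^{s^2/2}$ for all $s\in\R$, then $\Pr[Z\ge\tau]$ and $\Pr[Z\le-\tau]$ are both at most $e^{-\tau^2/2}$ for every $\tau\ge0$. This applies to every centered Gaussian of variance at most $1$.
\end{lemma}

\begin{proof}
Apply Markov's inequality to $e^{\tau Z}$ and to $e^{-\tau Z}$.
\end{proof}

\begin{lemma}[Hoeffding's inequality~\cite{h63}]\label{lem:hoeffding}
Let $\wh p$ be the average of $m$ independent $\{0,1\}$-valued random variables, each with mean $p$. For every $\tau>0$, both $\Pr[\wh p\ge p+\tau]$ and $\Pr[\wh p\le p-\tau]$ are at most $e^{-2m\tau^2}$.
\end{lemma}

\end{document}
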